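# The Minimax Error of Chi-Squared Calibration in Confidence Sets for Stochastic Discrete Optimization Problems with Gaussian Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

**Purpose** - A confidence set for the best of $m$ alternatives can be built from $n$ simulations by comparing a Wald statistic with $\chi^2_{m-1}$. We ask how accurate this approximation can be made by the choice of the covariance estimator.

**Design/methodology/approach** - For Gaussian outcomes with equal means, we minimize over all translation-invariant estimators the worst-case Kolmogorov distance to $\chi^2_{m-1}$.

**Findings** - For large $n$, the minimax error has order $\min\{1,m/n\}$, even if the condition number of the covariance matrix is bounded by a fixed $L>1$. We find the sharp constant when $m=o(n)$. If $m/n\to\gamma\in(0,\infty)$ and the covariance matrix is unrestricted, the minimax error tends to the distance between $\mathcal N(0,1)$ and $\mathcal N(0,\kappa)$, where $\kappa=3\gamma/\{1-(1-\gamma)_+^3\}$. An explicit nonlinear shrinkage estimator attains this limit.

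**Research limitations/implications** - The lower bounds hold in every model containing the Gaussian one. Attainability is proved only for Gaussian outcomes.

**Practical implications** - Within this class of estimators, a chi-squared approximation that is uniform over all covariance matrices has asymptotically at most $n/3$ degrees of freedom, however many alternatives there are.

**Originality/Value** - To our knowledge, these are the first lower bounds on this error that cover every translation-invariant estimator.

**Keywords:** Stochastic discrete optimization; Model confidence set; Wald statistic; Minimax lower bound; Shrinkage estimation

## 1 Introduction

The sample average approximation (Kleywegt *et al.*, 2002) ranks $m$ alternatives by their average cost over $n$ common simulations. Martinoli *et al.* (2026) attach a measure of uncertainty to the result through the Model Confidence Set (MCS; Hansen *et al.*, 2011; Seri *et al.*, 2021). They test equality of the expected costs by comparing a Wald statistic with $\chi^2_{m-1}$. To allow $m$ to be comparable to $n$, or larger, they estimate the covariance matrix by shrinkage.

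For the estimator of Ledoit and Wolf (2004), they state that covariance estimation adds an error $O(m^{5/2}n^{-1/2})$ to the chi-squared approximation, and they suspect that the dependence on $m$ can be improved. Their general bound accepts any covariance estimator. This raises the question of what the best estimator would achieve.

Most earlier work fixes an estimator, or a family of them, and derives the law of the statistic. For the sample covariance matrix, see Bai and Saranadasa (1996), Pan and Zhou (2011) and Li *et al.* (2026) in growing dimension, and Liu *et al.* (2026) for Berry–Esseen bounds. Chen *et al.* (2011) and Li *et al.* (2020) treat ridge estimators. Robinson and Latimer (2025) optimize power over eigenvalue shrinkers, under regularity conditions on the spectrum. Wang (2026) is closest to us in allowing every weight matrix computed from the residuals, but his criterion is power in a spiked model. None of these works bounds the calibration error from below over all estimators.

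We solve this minimax problem for Gaussian outcomes and translation-invariant estimators.

First, when $m/n\to\gamma>0$ and the covariance matrix is unrestricted, we compute the limit of the minimax error. It corresponds to a variance inflated by $1/(1-\gamma+\gamma^2/3)$ for $\gamma\le1$ and by $3\gamma$ for $\gamma\ge1$. The classical factor for the rescaled sample covariance matrix is $1/(1-\gamma)$. At $\gamma=1$ the classical factor is infinite, while the optimal one is $3$.

Second, for finite $\gamma$, we construct a nonlinear shrinkage estimator that attains the limit.

Third, we show that, for large $n$, the minimax rate is $\min\{1,m/n\}$ even on a fixed neighborhood of the identity. Thus a suitable estimator improves $m^{5/2}n^{-1/2}$ to $m/n$, and no estimator in the class does better.

Several of our tools are classical. The triangular group enters minimax arguments in James and Stein (1961), Giri *et al.* (1963) and, for precision matrices, Krishnamoorthy and Gupta (1989). Bondar and Milnes (1981) explain the role of amenability. The density (7) below is a form of the invariant predictive distribution studied by Eaton and Sudderth (1998). Our estimator was suggested by the rotation averaging of Takemura (1984) and by the correspondence between random projections and ridge regularization (Marzetta *et al.*, 2011; LeJeune *et al.*, 2024).

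Sections 2 and 3 set up the problem, and Section 4 states the results. Section 5 gives numerical values and Section 6 concludes. All proofs are in Section 7.

## 2 Notation

Matrices and vectors are in bold. The $m$-vector of ones is $\mathbf u$, a prime denotes transposition, and $x_+=\max\{x,0\}$. The variable $Z$ is standard normal, with distribution function $\Phi$ and density $\phi$. The density of $\chi^2_p$ is $f_p$. Total variation distance is $\mathrm{TV}$ and the supremum norm is $\|\cdot\|_\infty$. The letter $C$ denotes absolute constants, and $C_L$ denotes constants depending only on $L$.

For $\gamma\in(0,\infty]$ and $\kappa\ge1$, put
$$h(\gamma):=\frac{1-(1-\gamma)_+^3}{3},\qquad \kappa(\gamma):=\frac{\gamma}{h(\gamma)},\qquad \Delta(\kappa):=\sup_{x>0}\left\{\Phi(x)-\Phi(x/\sqrt\kappa)\right\},$$
with $\Delta(\infty):=1/2$. For $1<\kappa<\infty$, the supremum is reached at $x^2=\kappa\ln\kappa/(\kappa-1)$.

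## 3 The Context

### 3.1 Definitions

Let $m,n\ge2$ and $p:=m-1$. We assume throughout:

**A1** The vectors $\mathbf x_1,\dots,\mathbf x_n$ are independent $\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma)$ in $\mathbb R^m$, with $\boldsymbol\Sigma$ positive definite and $\mu_1=\dots=\mu_m$.

Let $\widehat{\boldsymbol\mu}$ be the sample mean, and let $\mathbf A$ be a $(p\times m)$-matrix of rank $p$ with $\mathbf{Au}=\mathbf 0$. The test statistic is
$$W:=n(\mathbf A\widehat{\boldsymbol\mu})'(\mathbf A\widehat{\boldsymbol\Sigma}\mathbf A')^{-1}(\mathbf A\widehat{\boldsymbol\mu}).$$
It does not depend on the choice of $\mathbf A$, so we take $\mathbf{AA}'=\mathbf I$.

**A2** The estimator $\widehat{\boldsymbol\Sigma}$ is a measurable function of the sample, and $\mathbf A\widehat{\boldsymbol\Sigma}\mathbf A'$ is almost surely positive definite. The estimator does not change when the same vector of $\mathbb R^m$ is added to all observations.

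Every estimator computed from the centered observations has this invariance.

For $L\in(1,\infty]$, let $\mathcal S_L$ be the set of positive definite matrices with condition number at most $L$. Define
$$D_\nu(\widehat{\boldsymbol\Sigma},\boldsymbol\Sigma):=\sup_y\left|\mathbb P_{\boldsymbol\Sigma}(W\le y)-\mathbb P(\chi^2_\nu\le y)\right|,\qquad \mathcal E^\nu_{m,n}(L):=\inf_{\widehat{\boldsymbol\Sigma}}\sup_{\boldsymbol\Sigma\in\mathcal S_L}D_\nu(\widehat{\boldsymbol\Sigma},\boldsymbol\Sigma),$$
where the infimum is over the estimators satisfying A2. We omit the superscript when $\nu=p$.

### 3.2 Estimation

Put $\boldsymbol\Omega:=\mathbf A\boldsymbol\Sigma\mathbf A'$ and $\mathbf z:=\sqrt n\,\mathbf A\widehat{\boldsymbol\mu}$. Multiply $[\mathbf x_1,\dots,\mathbf x_n]'\mathbf A'$ on the left by an orthogonal matrix whose first row has all entries $n^{-1/2}$. This gives an $(n\times p)$-matrix
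$$\mathbf X=\begin{bmatrix}\mathbf z'\\ \mathbf Y\end{bmatrix}$$
with independent $\mathcal N(\mathbf 0,\boldsymbol\Omega)$ rows. We write $\mathbf S:=\mathbf Y'\mathbf Y=n\mathbf A\widehat{\boldsymbol\Sigma}_0\mathbf A'$, where $\widehat{\boldsymbol\Sigma}_0$ is the sample covariance matrix with divisor $n$.

Any positive definite function $\mathbf K$ of $\mathbf S$ defines an estimator $\widehat{\boldsymbol\Sigma}=\mathbf A'\mathbf K^{-1}\mathbf A+\mathbf{uu}'/m$. It satisfies A2 and gives $W=\mathbf z'\mathbf{Kz}$. We specify our estimators through $\mathbf K$.

For an integer $1\le k\le n$, we will use the quantities
$$t_i:=\frac in,\qquad a_i:=\begin{cases}1,&i<k,\\ (n-k+1)/2,&i=k,\end{cases}\qquad J:=\sum_{i=1}^k a_it_i(1-t_i).\tag{1}$$

## 4 The Best Possible Calibration

### 4.1 The Minimax Error

**Theorem 1.** *Assume A1 and A2, and let $n\to\infty$ with $m/n\to\gamma\in(0,\infty]$.*

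*(i) We have $\mathcal E_{m,n}(\infty)\to\Delta(\kappa(\gamma))$.*

*(ii) More generally, if $\nu/n\to\eta\in(0,\infty]$, then*
$$\mathcal E^\nu_{m,n}(\infty)\to\Delta\big(\max\{1,\eta/h(\gamma)\}\big).$$

**Remark 2.** (i) In this regime, $W$ can be made asymptotically $\chi^2_\nu$, uniformly in $\boldsymbol\Sigma$, if and only if $\eta\le h(\gamma)$. The threshold is $1/3$ for all $\gamma\ge1$. A rescaled Hotelling statistic on $tn$ contrasts corresponds to $\eta=t(1-t)$. This is at most $1/4$, with equality at the projection dimension $n/2$ used by Lopes *et al.* (2011).

(ii) Translation invariance cannot be dropped. The ratio $z_1^2/S_{11}$ has a known continuous law, so some increasing function $Q$ of it is exactly $\chi^2_p$. The artificial choice $\widehat{\boldsymbol\Sigma}=\|\mathbf z\|^2Q^{-1}\mathbf I$ then gives $W=Q$.

### 4.2 A Minimax Shrinkage Estimator

Let $n\ge5$ and take $k=\min\{p,n-4\}$ in (1). For $i=1,\dots,k$, let $\lambda_i\ge0$ solve
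$$\operatorname{tr}\{\mathbf S(\mathbf S+\lambda_i\mathbf I)^{-1}\}=i.$$
Almost surely the solution exists and is unique. It is positive unless $i=p$, in which case $\mathbf S$ is invertible. Define $\widehat{\boldsymbol\Sigma}^\star$ through
$$\mathbf K^\star:=\frac pJ\sum_{i=1}^k a_i(1-t_i)^2(\mathbf S+\lambda_i\mathbf I)^{-1}.\tag{2}$$
This rule keeps the eigenvectors of $\mathbf S$ and transforms its eigenvalues. It has no tuning parameter, and the resulting statistic does not depend on the order of the alternatives.

**Theorem 3.** *Under A1, if $n\to\infty$ and $m/n\to\gamma\in(0,\infty)$, then*
$$\sup_{\boldsymbol\Sigma\in\mathcal S_\infty}D_p(\widehat{\boldsymbol\Sigma}^\star,\boldsymbol\Sigma)\to\Delta(\kappa(\gamma)).$$

**Remark 4.** For fixed $m$, the term $i=p$ dominates (2), and $W$ is the classical Wald statistic times $1+O(1/n)$. The fixed-$m$ asymptotic guarantees of the MCS are therefore preserved.

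### 4.3 The Cases of Few Alternatives and of Bounded Condition Number

Theorem 1 allows arbitrarily ill-conditioned matrices. The next result shows that excluding them does not change the rate. When $m=o(n)$, it does not change the constant either. Let
$$c_p:=\frac12\min_{b\in\mathbb R}\max_{y>0}|y-b|\,y\,f_p(y).$$

**Theorem 5.** *Assume A1 and A2.*

*(i) For every $L\in(1,\infty]$ and all $m,n\ge2$,*
$$\left|\mathcal E_{m,n}(L)-\frac{c_p}{n}\right|\le C_L\left(\frac pn\right)^{3/2}.$$
*Moreover, $c_p>0$, and $c_p/p\to(8\pi e)^{-1/2}$ as $p\to\infty$.*

*(ii) If $L\in(1,\infty)$, $n\to\infty$ and $m/n\to\gamma\in(0,\infty]$, then*
$$\liminf\mathcal E_{m,n}(L)\ge\Delta\left(1+\left[\frac1\gamma+\frac{4\sqrt L}{(\sqrt L-1)^2}\right]^{-1}\right)>0.$$

**Corollary 6.** *Under A1 and A2, for every $L\in(1,\infty]$ there is $n_L$ such that, for all $n\ge n_L$ and $m\ge2$,*
$$C_L^{-1}\min\{1,m/n\}\le\mathcal E_{m,n}(L)\le C\min\{1,m/n\}.$$

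### 4.4 Consequences for Coverage

Under A1 every alternative is optimal. The MCS at level $\alpha$ therefore contains the solution set exactly when its first test does not reject. Its coverage is
$$\Pi(\alpha,\boldsymbol\Sigma):=\mathbb P_{\boldsymbol\Sigma}(W\le\chi^2_{p,1-\alpha}),$$
where $\chi^2_{p,1-\alpha}$ is the $(1-\alpha)$-quantile. Thus $D_p$ is the largest coverage error over all levels.

**Corollary 7.** *Assume A1 and A2. Let $n\to\infty$, $m/n\to\gamma\in(0,\infty)$ and $\alpha\in(0,1/2)$. For any sequence of estimators, put $\beta:=\limsup\sup_{\boldsymbol\Sigma\in\mathcal S_\infty}\Pi(1/2,\boldsymbol\Sigma)$. Then*
$$\limsup\inf_{\boldsymbol\Sigma\in\mathcal S_\infty}\Pi(\alpha,\boldsymbol\Sigma)\le\Phi\left(\Phi^{-1}(\beta)+\frac{\Phi^{-1}(1-\alpha)}{\sqrt{\kappa(\gamma)}}\right).$$
*For $\widehat{\boldsymbol\Sigma}^\star$, we have $\beta=1/2$ and equality holds.*

**Remark 8.** Inflating the estimator can protect coverage at a given level. The corollary shows that the set must then be conservative at level $1/2$ for some $\boldsymbol\Sigma$.

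## 5 Numerical Illustration

Table I evaluates the limiting formulas; it is not a simulation. Apart from $\gamma=1$, the ratios occur in the experiment of Martinoli *et al.* (2026). The last row is the best worst-case coverage of a nominal 95% set, under A1, among estimators with $\beta\le1/2$.

**Table I:** Limits for unrestricted covariance matrices.

| $\gamma$ | 0.125 | 0.25 | 0.5 | 1 | 1.25 | 2.5 | 12.5 |
|---|---|---|---|---|---|---|---|
| $\kappa(\gamma)$ | 1.136 | 1.297 | 1.714 | 3 | 3.75 | 7.5 | 37.5 |
| Minimax error | 0.015 | 0.031 | 0.065 | 0.130 | 0.154 | 0.225 | 0.350 |
| Coverage | 0.939 | 0.926 | 0.895 | 0.829 | 0.802 | 0.726 | 0.606 |

## 6 Conclusions

For Gaussian outcomes, a translation-invariant covariance estimator can make the $\chi^2_{m-1}$ approximation uniformly valid as $n\to\infty$ if and only if $m=o(n)$. When $m$ is proportional to $n$ and the covariance matrix is unrestricted, the estimator (2) has the smallest limiting worst-case error. Removing that error requires a different reference distribution, further structure on $\boldsymbol\Sigma$, or a different statistic, such as that of Kim and Ramdas (2025).

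We have not determined the exact limit for finite $L$ and $\gamma>0$. Attainability for non-Gaussian outcomes also remains open.

## 7 Proofs

For the lower bounds we take $\boldsymbol\mu=\mathbf 0$ and
$$\boldsymbol\Sigma=\mathbf A'\boldsymbol\Omega\mathbf A+\mathbf{uu}'/m.\tag{3}$$
The eigenvalues of this matrix are those of $\boldsymbol\Omega$, together with $1$. The vector $\boldsymbol\zeta:=(\mathbf u'\mathbf x_j/\sqrt m)_{j\le n}$ is standard normal and independent of $\mathbf X$. By A2, the estimator is a function of the centered observations, hence of $(\mathbf Y,\boldsymbol\zeta)$. Therefore
$$W=W(\mathbf X,\boldsymbol\zeta)=\mathbf z'\mathbf K(\mathbf Y,\boldsymbol\zeta)\mathbf z,\tag{4}$$
where $\mathbf K$ is everywhere positive definite after a change on a null set.

**Lemma 9.** *Let $k/n\to\rho\in(0,1]$ in (1), and let $\mathbf v$ be uniform on the unit sphere of $\mathbb R^n$. Let $\mathbf b_i\in[0,1]^n$ be possibly random vectors, jointly independent of $\mathbf v$, with $\sum_jb_{ij}=i$. Put*
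$$V_i:=\sum_{j=1}^nb_{ij}v_j^2,\qquad T:=\sum_{i=1}^ka_i(V_i-t_i).$$
*Call the case $b_{ij}=1\{j\le i\}$ nested.*

*(i) We have $\sum_ia_i\le n$, $\sum_ia_it_i=k/2$ and $J/n\to h(\rho)/2$.*

*(ii) Every subsequence has a further subsequence along which $T/\sqrt n$ converges in law to $\tau Z\sqrt{h(\rho)/2}$, where $\tau\in[0,1]$ is independent of $Z$. In the nested case, the whole sequence converges, with $\tau=1$.*

*(iii) For any $i\le n-3$, the variable $R_i:=V_i/(1-V_i)$ satisfies*
$$\frac i{n-i}\le\mathbb ER_i\le\frac i{n-i-2}.\tag{5}$$
*If $k\le n-3$, then*
$$\frac1J\sum_{i=1}^ka_i(1-t_i)^2R_i=1+\frac TJ+O_{\mathbb P}(n^{-1}).\tag{6}$$

*Proof.* (i) Let $w_j:=\sum_{i=j}^ka_i$. This equals $(n+k+1)/2-j$ for $j\le k$, and $0$ for $k<j\le n$. Hence $\sum_ia_i=w_1\le n$ and $\sum_iia_i=\sum_jw_j=kn/2$. A Riemann sum gives
$$\frac Jn\to\int_0^\rho t(1-t)\,dt+\frac{\rho(1-\rho)^2}2=\frac{h(\rho)}2.$$

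(ii) Let $\widetilde{\mathbf w}:=\sum_ia_i\mathbf b_i$. Its entries lie in $[0,n]$ and sum to $kn/2$. Also,
$$\|\widetilde{\mathbf w}\|^2=\sum_{i,l}a_ia_l\,\mathbf b_i'\mathbf b_l\le\sum_{i,l}a_ia_l\min\{i,l\}=\|\mathbf w\|^2.$$
Put $e_j:=n^{-3/2}(\widetilde w_j-k/2)$. Then $\sum_je_j=0$, $|e_j|\le n^{-1/2}$, and
$$2\sum_je_j^2\le\frac2{n^3}\sum_j\left(w_j-\frac k2\right)^2\to2\int_0^\rho\left(\frac12-t\right)^2dt+\frac{(1-\rho)\rho^2}2=\frac{h(\rho)}2.$$
Both displayed inequalities are equalities in the nested case.

Write $\mathbf v=\mathbf g/\|\mathbf g\|$ with $\mathbf g$ standard normal, so that
$$\frac T{\sqrt n}=\frac n{\|\mathbf g\|^2}\sum_je_j(g_j^2-1).$$
The first factor tends to $1$ in probability. Given the $\mathbf b_i$, the characteristic function of the sum at a fixed $s$ is $\exp\{-s^2\sum_je_j^2+O(n^{-1/2})\}$. The remainder is uniform because $\sum_j|e_j|^3\le n^{-1/2}$. It suffices to choose a subsequence along which the bounded variable $\sum_je_j^2$ converges in law.

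(iii) The function $x/(1-x)$ is convex on $[0,1)$ and $\mathbb EV_i=t_i$. Jensen's inequality gives the lower bound in (5). The vector $\mathbf b_i$ is a convex combination of zero-one vectors with $i$ ones. For each such vector, $R_i$ is a ratio $\chi^2_i/\chi^2_{n-i}$ of independent variables, with mean $i/(n-i-2)$. Convexity gives the upper bound.

Finally,
$$(1-t_i)^2R_i-t_i(1-t_i)-(V_i-t_i)=\frac{(V_i-t_i)^2}{1-V_i}\ge0.$$
By (5), the mean of this expression is at most $2t_i(1-t_i)/(n-i-2)\le6/n$. Its sum with weights $a_i$ thus has mean at most $6$, which proves (6). QED

The next lemma is the main step of the lower bound. If $W$ were too concentrated, it would detect a small rescaling of $\mathbf z$ better than any test can.

**Lemma 10.** *Let $m/n\to\gamma\in(0,\infty]$. Let $0<y_n^-<y_n^+$, and suppose that $\theta_n:=\ln(y_n^+/y_n^-)$ satisfies $\sqrt n\,\theta_n\to s\in(0,\infty)$. For any estimators satisfying A2, put*
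$$\beta^-:=\limsup\sup_{\boldsymbol\Sigma}\mathbb P_{\boldsymbol\Sigma}(W\le y_n^-),\qquad\beta^+:=\limsup\inf_{\boldsymbol\Sigma}\mathbb P_{\boldsymbol\Sigma}(W\le y_n^+).$$
*With $\delta:=s\sqrt{h(\gamma)/2}$, we have $\beta^+\le\Phi(\Phi^{-1}(\beta^-)+\delta)$. In particular, $\beta^+-\beta^-\le2\Phi(\delta/2)-1$. The same holds along any subsequence.*

*Proof.* Take $k=\min\{p,n\}$ in (1), and let $\mathbf D_\theta:=\operatorname{diag}(e^{\theta/2},1,\dots,1)$. By (4), $W(\mathbf D_\theta\mathbf X,\boldsymbol\zeta)=e^\theta W(\mathbf X,\boldsymbol\zeta)$.

First, we remove the unknown covariance matrix. Let $\mathcal T$ be the group of upper triangular $(p\times p)$-matrices with positive diagonal. It is solvable, hence amenable, so it has Reiter's property (Greenleaf, 1969; Bondar and Milnes, 1981). That is, there are probability measures $\pi_l$ on $\mathcal T$ whose left translates satisfy $\mathrm{TV}(\mathbf T\pi_l,\pi_l)\to0$ as $l\to\infty$, for every $\mathbf T\in\mathcal T$.

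Draw $\mathbf U\sim\pi_l$ and set $\boldsymbol\Omega=\mathbf U'\mathbf U$ in (3). Then $\mathbf X=\mathbf{GU}$, where $\mathbf G$ is a standard Gaussian $(n\times p)$-matrix independent of $(\mathbf U,\boldsymbol\zeta)$. Gram–Schmidt orthogonalization gives
$$\mathbf D_\theta\mathbf G=\mathbf Q_\theta\,[\mathbf I_k\ \ \mathbf 0]\,\mathbf T_\theta,$$
where $\mathbf Q_\theta$ has $k$ orthonormal columns and $\mathbf T_\theta\in\mathcal T$. If $p>n$, the last rows of $\mathbf T_\theta$ are taken to be $[\mathbf 0\ \ \mathbf I_{p-n}]$. Conditioning on $\mathbf G$,
$$\mathrm{TV}\big(\mathbf D_\theta\mathbf X,\ \mathbf Q_\theta[\mathbf I_k\ \ \mathbf 0]\mathbf U\big)\le\mathbb E\,\mathrm{TV}(\mathbf T_\theta\pi_l,\pi_l).$$
By dominated convergence, we can choose $l=l(n)$ so that this is at most $1/n$ for both $\theta=0$ and $\theta=\theta_n$. Define
$$\psi_n(\mathbf Q):=\mathbb P\{W(\mathbf Q[\mathbf I_k\ \ \mathbf 0]\mathbf U,\boldsymbol\zeta)\le y_n^+\}.$$
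Since $e^{\theta_n}W\le y_n^+$ means $W\le y_n^-$, we obtain
$$\mathbb E\psi_n(\mathbf Q_0)\ge\inf_{\boldsymbol\Sigma}\mathbb P_{\boldsymbol\Sigma}(W\le y_n^+)-\frac1n,\qquad\mathbb E\psi_n(\mathbf Q_{\theta_n})\le\sup_{\boldsymbol\Sigma}\mathbb P_{\boldsymbol\Sigma}(W\le y_n^-)+\frac1n.$$

Second, we find the density of $\mathbf Q_\theta$ with respect to the uniform law of $\mathbf Q_0$. The matrix $\mathbf M$ formed by the first $k$ columns of $\mathbf D_\theta\mathbf G$ has density proportional to
$$e^{-k\theta/2}\exp\{-\operatorname{tr}(\mathbf M'\mathbf D_\theta^{-2}\mathbf M)/2\}.$$
In the coordinates $\mathbf M=\mathbf{QR}$, with $\mathbf R$ upper triangular, Lebesgue measure is proportional to $\prod_iR_{ii}^{n-i}\,d\mathbf R\,d\mathbf Q$ (Muirhead, 1982, Theorem 2.1.13).

Write $\mathbf Q'\mathbf D_\theta^{-2}\mathbf Q=\mathbf B'\mathbf B$, with $\mathbf B$ upper triangular with positive diagonal. The map $\mathbf R\mapsto\mathbf{BR}$ has Jacobian $\prod_iB_{ii}^{k-i+1}$. Integrating out $\mathbf R$ gives the density
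$$e^{-k\theta/2}\prod_{i=1}^kB_{ii}^{-(n+k+1-2i)}=e^{-k\theta/2}\prod_{i=1}^kB_{ii}^{-2w_i}.$$
The omitted constant does not depend on $\theta$, and the case $\theta=0$ shows that it is $1$.

Put $V_i:=\sum_{j\le i}Q_{1j}^2$. The $i$-th leading principal minor of $\mathbf B'\mathbf B$ is $B_{11}^2\cdots B_{ii}^2=1-V_i+e^{-\theta}V_i$. Since $w_j=\sum_{i\ge j}a_i$, the density equals
$$\Lambda_\theta(\mathbf Q)=e^{-k\theta/2}\prod_{i=1}^k(1-V_i+e^{-\theta}V_i)^{-a_i}.\tag{7}$$

Third, we expand (7) at $\mathbf Q=\mathbf Q_0$. The $V_i$ then have the nested law of Lemma 9, with $\rho=\min\{\gamma,1\}$ and $h(\rho)=h(\gamma)$. The third derivative in $\theta$ of $\ln(1-V+e^{-\theta}V)$ is bounded uniformly in $V\in[0,1]$. Therefore
$$\ln\Lambda_\theta=\theta T-\frac{\theta^2}2\sum_ia_iV_i(1-V_i)+O(n|\theta|^3).$$
Each $V_i$ has variance $2t_i(1-t_i)/(n+2)$, so the sum is $J+O_{\mathbb P}(\sqrt n)$. By Lemma 9, $\Lambda_{\theta_n}(\mathbf Q_0)$ converges in law to $\Lambda:=\exp(\delta Z-\delta^2/2)$.

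Last, we use the Neyman–Pearson argument. For $c>0$, since $0\le\psi_n\le1$,
$$\mathbb E\psi_n(\mathbf Q_{\theta_n})=\mathbb E[\psi_n(\mathbf Q_0)\Lambda_{\theta_n}(\mathbf Q_0)]\ge c\,\mathbb E\psi_n(\mathbf Q_0)-\mathbb E(c-\Lambda_{\theta_n}(\mathbf Q_0))_+.$$
Thus $\beta^-\ge c\beta^+-\mathbb E(c-\Lambda)_+$. For $0<q<\beta^+$, take $c$ to be the $q$-quantile of $\Lambda$. Then
$$\beta^-\ge\mathbb E[\Lambda1\{\Lambda\le c\}]=\Phi(\Phi^{-1}(q)-\delta).$$
Letting $q\uparrow\beta^+$ proves the claim, which is trivial if $\beta^+=0$. QED

*Proof of Theorem 1.* Part (i) is the case $\nu=p$ of part (ii).

We begin with the lower bound. Take any estimators, and a subsequence along which $\sup_{\boldsymbol\Sigma}D_\nu$ converges to some $D$.

If $\eta<\infty$, fix $x>0$ and take $y_n^\pm=\nu\pm x\sqrt{2\nu}$ in Lemma 10. Then $\delta=2x\sqrt{h(\gamma)/\eta}$, $\beta^+\ge\Phi(x)-D$ and $\beta^-\le\Phi(-x)+D$. Hence
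$$D\ge\Phi(x)-\Phi\big(x\sqrt{h(\gamma)/\eta}\big),$$
and we take the supremum over $x$. If $\eta=\infty$, take $y_n^\pm=\nu\exp\{\pm s/(2\sqrt n)\}$. Then $1-2D\le2\Phi(\delta/2)-1$, and letting $s\downarrow0$ gives $D\ge1/2$.

For the upper bound, choose $\rho\in(0,\min\{\gamma,1\}]$ with $h(\rho)=\min\{\eta,h(\gamma)\}$. Take $k=\min\{\lfloor\rho n\rfloor,p,n-4\}$ in (1). Let $\mathbf S_{[i]}$ be the leading $(i\times i)$-block of $\mathbf S$, and define
$$\mathbf K:=\frac\nu J\sum_{i=1}^ka_i(1-t_i)^2\begin{bmatrix}\mathbf S_{[i]}^{-1}&\mathbf 0\\\mathbf 0&\mathbf 0\end{bmatrix}+\frac1p\operatorname{diag}(S_{11}^{-1},\dots,S_{pp}^{-1}).$$
The last term makes $\mathbf K$ positive definite. Its contribution to $W$ has mean $1/(n-3)$ for every $\boldsymbol\Sigma$, so it is uniformly negligible.

Let $V_i$ be the $(1,1)$ entry of the orthogonal projection onto the first $i$ columns of $\mathbf X$. Let $\mathbf z_{[i]}$ hold the first $i$ entries of $\mathbf z$. The Sherman–Morrison formula gives
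$$\mathbf z_{[i]}'\mathbf S_{[i]}^{-1}\mathbf z_{[i]}=\frac{V_i}{1-V_i}.$$
Since $\mathbf X=\mathbf{GU}$ with $\mathbf U$ upper triangular, these projections depend only on $\mathbf G$. The $V_i$ therefore have the nested law, whatever $\boldsymbol\Sigma$ is. By Lemma 9, uniformly in $\boldsymbol\Sigma$,
$$\sqrt n\,(W/\nu-1)\xrightarrow{\mathcal D}\mathcal N(0,2/h(\rho)).$$

On the other hand, $\sqrt n\,(\chi^2_\nu/\nu-1)$ converges in law to $\mathcal N(0,2/\eta)$. If $\eta<\infty$, both distribution functions converge uniformly, so $\sup_{\boldsymbol\Sigma}D_\nu\to\Delta(\eta/h(\rho))$. If $\eta=\infty$, the second limit is the point mass at $0$. The first is continuous with median $0$, so the distance tends to $1/2$. QED

*Proof of Theorem 3.* Fix an arbitrary sequence of covariance matrices.

First, we replace the $\lambda_i$ by functions of the eigenvalues of $\mathbf{XX}'$. Put
$$R(\lambda):=\mathbf z'(\mathbf S+\lambda\mathbf I)^{-1}\mathbf z,\qquad\mathbf P(\lambda):=\mathbf X(\mathbf X'\mathbf X+\lambda\mathbf I)^{-1}\mathbf X'.$$
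As $\mathbf X'\mathbf X=\mathbf S+\mathbf{zz}'$, the Sherman–Morrison formula gives $R(\lambda)=P_{11}(\lambda)/(1-P_{11}(\lambda))$ and
$$\operatorname{tr}\mathbf P(\lambda)-\operatorname{tr}\{\mathbf S(\mathbf S+\lambda\mathbf I)^{-1}\}=\frac{\lambda\,\mathbf z'(\mathbf S+\lambda\mathbf I)^{-2}\mathbf z}{1+R(\lambda)}\in[0,1].$$
For $i\le\min\{k+1,p\}$, let $\widetilde\lambda_i$ solve $\operatorname{tr}\mathbf P(\widetilde\lambda_i)=i$, and put $R_i:=R(\widetilde\lambda_i)$. Both $\operatorname{tr}\mathbf P$ and $R$ decrease in $\lambda$. Hence $R_i\le R(\lambda_i)\le R_{i+1}$ for $i\le\min\{k,p-1\}$. If $k=p$, then $R(\lambda_p)=R_p$.

Let $\ell_1,\dots,\ell_n$ be the eigenvalues of $\mathbf{XX}'$. The law of $\mathbf X$ is invariant under left multiplication by orthogonal matrices. Thus the variables $P_{11}(\widetilde\lambda_i)$ have the joint law of the $V_i$ in Lemma 9, with $b_{ij}=\ell_j/(\ell_j+\widetilde\lambda_i)$ and $0/0:=0$. By (5) and $i\le n-4$,
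$$(1-t_i)^2\,\mathbb E(R_{i+1}-R_i)\le\frac{(n+2i)(n-i)}{n^2(n-i-3)}\le\frac{12}n.$$
Summing with weights $a_i$ and using (6), we obtain
$$W=\frac pJ\sum_{i=1}^ka_i(1-t_i)^2R(\lambda_i)=p+\frac pJ\,T+O_{\mathbb P}(1).$$

Write $\kappa=\kappa(\gamma)$. By Lemma 9, every subsequence has a further one along which $(W-p)/\sqrt{2p}$ converges in law to $\sqrt\kappa\,\tau Z$. This law is symmetric. Its distribution function $F$ is continuous away from $0$ and satisfies $F(x)\ge\Phi(x/\sqrt\kappa)$ for $x>0$.

Second, we show that the limit is not more concentrated than $Z$. Let $y^\pm=p\pm x\sqrt{2p}$ and $\theta=\ln(y^+/y^-)$. Replacing $\mathbf z$ by $e^{\theta/2}\mathbf z$ multiplies $W$ by $e^\theta$, and $\mathbf z$ is independent of $\mathbf S$. Therefore
$$\mathbb P(y^-<W\le y^+)\le\mathrm{TV}(\mathbf z,e^{\theta/2}\mathbf z)=\sup_y\mathbb P(e^{-\theta}y<\chi^2_p\le y)\to2\Phi(x)-1.$$
The equality holds because the likelihood ratio is monotone in $\mathbf z'\boldsymbol\Omega^{-1}\mathbf z$. The limit follows from the asymptotic normality of $\ln\chi^2_p$. By symmetry,
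$$\Phi(x/\sqrt\kappa)\le F(x)\le\Phi(x),\qquad x>0.\tag{8}$$

In particular, $F$ is continuous at $0$. Along the subsequence, $D_p\to\|F-\Phi\|_\infty\le\Delta(\kappa)$. As the covariance matrices were arbitrary, $\limsup\sup_{\boldsymbol\Sigma}D_p\le\Delta(\kappa)$. Theorem 1 gives the reverse inequality. QED

From now on, $H$ is the distribution function of $\ln\chi^2_p$, and primes on functions denote derivatives.

**Lemma 11.** *Let $L\in(1,\infty)$ and $r_L:=(\sqrt L-1)/(\sqrt L+1)$. Let $d\ge p$ be an integer and $N:=n+d-p$. For every estimator satisfying A2, there is a real random variable $\xi$ such that*
$$\sup_{\boldsymbol\Sigma\in\mathcal S_L}D_p\ge\sup_x\left|\mathbb P(\ln\chi^2_p-\ln\chi^2_N+\xi\le x)-H(x)\right|-2e^{-(r_L\sqrt d-\sqrt p)_+^2/2},$$
*where $\chi^2_p$, $\chi^2_N$ and $\xi$ are independent.*

*Proof.* In (3), draw $\boldsymbol\Omega^{-1}$ from the Wishart law with $d$ degrees of freedom and scale $\mathbf I/d$. The marginal density of $\mathbf X$ is proportional to
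$$\det(d\mathbf I+\mathbf S+\mathbf{zz}')^{-(d+n)/2}=\det(d\mathbf I+\mathbf S)^{-(d+n)/2}(1+\|\mathbf y\|^2)^{-(N+p)/2},$$
where $\mathbf y:=(d\mathbf I+\mathbf S)^{-1/2}\mathbf z$. Thus $\mathbf y$ is spherically symmetric and independent of $(\mathbf Y,\boldsymbol\zeta)$, and $\|\mathbf y\|^2$ has the law of $\chi^2_p/\chi^2_N$.

By (4), $\xi:=\ln(W/\|\mathbf y\|^2)$ is a function of $(\mathbf Y,\boldsymbol\zeta,\mathbf y/\|\mathbf y\|)$. It is therefore independent of $\|\mathbf y\|$. The supremum over $x$ in the statement is then the Kolmogorov distance of the prior-averaged law of $W$ from $\chi^2_p$. This is at most $\sup_{\mathcal S_L}D_p+\mathbb P(\boldsymbol\Sigma\notin\mathcal S_L)$.

All singular values of a standard Gaussian $(d\times p)$-matrix lie within $\sqrt p+t$ of $\sqrt d$, with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). If they lie within $r_L\sqrt d$ of $\sqrt d$, the condition number of $\boldsymbol\Sigma$ is at most $(1+r_L)^2/(1-r_L)^2=L$. QED

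*Proof of Theorem 5.* (i) The proof has four steps.

First, we collect properties of $H$. With $y=e^x$, we have $H'(x)=yf_p(y)$ and
$$H''(x)+\omega H'(x)=\tfrac12(p+2\omega-y)\,yf_p(y).$$
Hence $c_p=\min_\omega\|H''+\omega H'\|_\infty$.

The supremum of $H''+\omega H'$ is continuous and nondecreasing in $\omega$, and diverges as $\omega\to\infty$. The supremum of its negative is positive, continuous and nonincreasing, and diverges as $\omega\to-\infty$. The two are therefore equal at some $\omega_p$, which is a minimizer, and $c_p>0$. The function vanishes at $\pm\infty$ and changes sign once, from positive to negative. So there are $x_1<x_2$ with
$$(H''+\omega_pH')(x_1)=c_p,\qquad(H''+\omega_pH')(x_2)=-c_p.\tag{9}$$

The variable $\sqrt{p/2}\,\ln(\chi^2_p/p)$ converges in law to $Z$. By the product formula for the gamma function, its characteristic function has modulus
$$\prod_{j\ge0}\left(1+\frac{s^2p/2}{(p/2+j)^2}\right)^{-1/2}\le\left(1+\frac{s^2}{2p}\right)^{-p/4}\le\left(1+\frac{s^2}{16}\right)^{-2},\qquad p\ge8.$$
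By Fourier inversion, its density and the first two derivatives converge uniformly to those of $\phi$. For each fixed $p$, they are bounded. It follows that
$$\|H^{(j)}\|_\infty\le Cp^{j/2}\quad(j=1,2,3),\qquad\|H'\|_\infty\ge\sqrt p/C.$$
Consequently, $|\omega_p|\le2\|H''\|_\infty/\|H'\|_\infty\le C\sqrt p$. The uniform convergence also gives
$$2c_p/p\to\min_b\|\phi'+b\phi\|_\infty=\phi(1).$$
Here $b=0$ attains $\phi(1)$, and evaluation at $\pm1$ shows that no $b$ does better. This proves the stated limit, and $p/C\le c_p\le Cp$ for all $p$.

Second, we expand the effect of the denominator. For $N\ge p$, put $\varepsilon_N:=\ln\chi^2_N-\mathbb E\ln\chi^2_N$. The polygamma formulas for its cumulants give $\mathbb E\varepsilon_N^2=2/N+O(N^{-2})$ and $\mathbb E\varepsilon_N^4=O(N^{-2})$. For $\omega\in\{0,\omega_p\}$, Taylor's formula and the bounds above yield
$$\sup_x\left|\mathbb EH\left(x+\varepsilon_N+\frac\omega N\right)-H(x)-\frac{H''(x)+\omega H'(x)}N\right|\le C\left(\frac pN\right)^{3/2}.\tag{10}$$

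Since $\mathcal E_{m,n}(L)\le1$ and $c_p\le Cp$, the claimed inequality is trivial when $p/n$ exceeds a positive constant depending on $L$. We may thus take $p/n$ small.

Third, we prove the upper bound. Let $p\le n/2$ and $N=n-p$. The variable $\mathbf z'\mathbf S^{-1}\mathbf z$ has Hotelling's law $\chi^2_p/\chi^2_N$. Choose
$$\mathbf K=\exp(\mathbb E\ln\chi^2_N-\omega_p/N)\,\mathbf S^{-1}.$$
For every $\boldsymbol\Sigma$, we then have $\mathbb P(\ln W\le x)=\mathbb EH(x+\varepsilon_N+\omega_p/N)$. By (10), $D_p\le c_p/n+C(p/n)^{3/2}$.

Fourth, we prove the lower bound. By monotonicity in $L$, we may assume $L<\infty$. Let $p/n\le r_L^4/16$, and apply Lemma 11 with $d=\lceil\sqrt{pn}\rceil$ and $N=n+d-p$. Then $\sqrt p\le r_L\sqrt d/2$, so the exponential term is at most $2\exp(-r_L^2\sqrt n/8)\le C_Ln^{-3/2}$.

Put $F(x):=\mathbb EH(x+\varepsilon_N)$. After shifting $\xi$ by a constant, we must bound $\|\overline F-H\|_\infty$ from below, where $\overline F(x):=\mathbb EF(x-\xi)$.

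The density $F'$ is positive and log-concave, as a convolution of positive log-concave densities. Choose $q_1,q_2>0$ with $q_1+q_2=1$ and $q_1F'(x_1)=q_2F'(x_2)$. By log-concavity, $F'(x_2-s)/F'(x_1-s)$ is nondecreasing in $s$. Hence
$$s\mapsto q_1F(x_1-s)-q_2F(x_2-s)$$
has a global minimum at $s=0$. Whatever the law of $\xi$, we conclude from (10) and (9) that
$$\begin{aligned}\|\overline F-H\|_\infty&\ge q_1(\overline F-H)(x_1)-q_2(\overline F-H)(x_2)\\&\ge q_1(F-H)(x_1)-q_2(F-H)(x_2)\\&\ge\frac{c_p}N-\frac{\omega_p}N\{q_1H'(x_1)-q_2H'(x_2)\}-C\left(\frac pN\right)^{3/2}.\end{aligned}$$
The expression in braces vanishes when $H'$ is replaced by $F'$. Its absolute value is thus at most
$$\|F'-H'\|_\infty\le\|H''\|_\infty\,\mathbb E|\varepsilon_N|\le Cp/\sqrt N.$$
Finally, $n\le N\le n+2\sqrt{pn}$. Therefore $\mathcal E_{m,n}(L)\ge c_p/n-C_L(p/n)^{3/2}$.

(ii) Fix $0<r<r_L$ and take $d=\lceil p/r^2\rceil$ in Lemma 11. The exponential term tends to zero. After centering, $\sqrt{p/2}\,(\ln\chi^2_p-\ln\chi^2_N)$ converges in law to $\mathcal N(0,\kappa_r)$, where
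$$\kappa_r:=1+\lim\frac pN=1+\left(\frac1\gamma+\frac1{r^2}-1\right)^{-1}.$$
Uniformly over intervals of length $2x$, its probability is thus at most $2\Phi(x/\sqrt{\kappa_r})-1+o(1)$. Adding an independent variable preserves this bound.

In contrast, $\sqrt{p/2}\,\ln(\chi^2_p/p)$ lies in $(-x,x]$ with probability tending to $2\Phi(x)-1$. Hence $\liminf\mathcal E_{m,n}(L)\ge\Phi(x)-\Phi(x/\sqrt{\kappa_r})$. Let $r\uparrow r_L$, note that $r_L^{-2}-1=4\sqrt L/(\sqrt L-1)^2$, and take the supremum over $x$. QED

*Proof of Corollary 6.* The upper bound follows from Theorem 5(i) with $L=\infty$, together with $\mathcal E_{m,n}(L)\le\mathcal E_{m,n}(\infty)\le1$. For the lower bound, we may take $L<\infty$. If it failed, there would be a sequence with $n\to\infty$ and $\mathcal E_{m,n}(L)/\min\{1,m/n\}\to0$. Along a subsequence, $m/n\to\gamma\in[0,\infty]$. This contradicts Theorem 5(i) if $\gamma=0$, and Theorem 5(ii) otherwise. QED

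*Proof of Corollary 7.* Apply Lemma 10 with $y_n^-=\chi^2_{p,1/2}$ and $y_n^+=\chi^2_{p,1-\alpha}$. Then $s=\Phi^{-1}(1-\alpha)\sqrt{2/\gamma}$ and $\delta=\Phi^{-1}(1-\alpha)/\sqrt{\kappa(\gamma)}$, which gives the inequality.

For $\widehat{\boldsymbol\Sigma}^\star$, every subsequential limit in the proof of Theorem 3 is continuous, symmetric and satisfies (8). Hence $\Pi(1/2,\boldsymbol\Sigma)\to1/2$ uniformly in $\boldsymbol\Sigma$, and $\liminf\inf_{\boldsymbol\Sigma}\Pi(\alpha,\boldsymbol\Sigma)\ge\Phi(\delta)$. QED
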